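# A Short Convergence Proof for the Newton-type Proximal Gradient Method in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jiang, Tang and Yang (arXiv:2308.10140) showed that, on strongly convex problems, Ansary's Newton-type proximal gradient method for multiobjective optimization (NPGMO) converges to a Pareto solution. One step suffices when the smooth parts are quadratic, the rate is superlinear when their Hessians are continuous, and it is quadratic when their Hessians are Lipschitz continuous. We give a short, self-contained proof of all these statements that uses no multipliers. It rests on one observation: at the solution of the subproblem, no direction decreases all the models at once. The proof also halves the asymptotic constant in the quadratic rate, and the resulting constant is sharp.

## 1 Introduction

Consider the multiobjective composite optimization problem

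$$\min_{x\in\mathbb R^n}F(x),\qquad F_i=f_i+g_i,\quad i=1,\dots,m,\tag{MCOP}$$

in which each $f_i$ is smooth and each $g_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous.

Descent methods for such problems find a direction by minimizing the largest of $m$ local models. First-order models give the steepest descent method [7] and the proximal gradient method [12]. For $g_i=0$, second-order models give the Newton method (NMO) of Fliege, Graña Drummond and Svaiter [6], whose convergence theory was refined in [13]. Ansary [1] extended NMO to (MCOP), obtaining NPGMO, a multiobjective version of the proximal Newton method [11].

Chen et al. [3] established the fast convergence of NPGMO. They first obtain convergence of the iterates, referring to an argument in [12] for the criticality of accumulation points. They then scalarize the subproblem by Sion's minimax theorem. A subgradient inclusion, the three-point identity and two double-integral expansions lead to a "modified fundamental inequality", from which each rate is extracted by a further computation. Later analyses of related methods follow the same route to a superlinear rate [10], [4, Theorem 3.1]. How much of this machinery is needed?

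We show that a few elementary estimates suffice.

(i) The line search accepts every sufficiently short trial step. This yields unit stepsizes and $d^k\to0$ before anything is known about accumulation points.

(ii) After a unit step $d^k$, the whole level set of the new iterate lies within distance $o(\|d^k\|)$ of that iterate. This one bound gives convergence, Pareto optimality of the limit, quadratic termination and the superlinear rate.

(iii) The inequality behind (ii) also gives the quadratic rate, with the sharp asymptotic constant $L_2/(2\mu)$ in place of $L_2/\mu$. Thus Theorems 4.2–4.5 of [3] are recovered, including their explicit estimates.

Several ingredients have precedents. Bounding the stationarity of a new iterate by a Taylor remainder is classical for Newton's method. It is done with multipliers for smooth multiobjective problems in [6], [8, Lemma 2.4] and [14, Lemma 3.4], where it also serves to control the next direction. It is done with subgradients for scalar composite problems in [5]. Inequality (7) below is a multiplier-free form of this idea. Lemma 3.1 extends the unit-step computation of [3] to all trial steps and limits the number of damped steps as in [2, Section 9.5.3]. Comparison with a point that dominates all iterates is also standard [3, 9]. Our contribution is the short argument that combines these ideas.

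Section 2 fixes notation, and Section 3 describes the method and its stepsizes. Section 4 proves the convergence theorems, and Section 5 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and use the Euclidean norm and its operator norm. For vectors, $\preceq$ and $\prec$ denote componentwise weak and strict inequality. The level set of a point $x$ is

$$\mathcal L(x):=\{z\in\mathbb R^n:F(z)\preceq F(x)\}.$$

**Definition 2.1.** A point $x$ is a *Pareto solution* of (MCOP) if $F(z)=F(x)$ for every $z\in\mathcal L(x)$.

In particular, $x$ is a Pareto solution whenever $\mathcal L(x)=\{x\}$.

**Definition 2.2.** For $\mu>0$, a function $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *$\mu$-strongly convex* if $h-\frac\mu2\|\cdot\|^2$ is convex.

For a $C^2$ function, this means that all eigenvalues of the Hessian are at least $\mu$. The property is preserved by adding a convex function and by taking finite maxima. A proper, lower semicontinuous, strongly convex function has compact sublevel sets and a unique minimizer.

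If $h$ is $\mu$-strongly convex and finite at $x$, then $h'(x;v):=\lim_{t\downarrow0}(h(x+tv)-h(x))/t$ exists in $[-\infty,+\infty]$, and

$$h'(x;v)\le h(x+v)-h(x)-\frac\mu2\|v\|^2.\tag{1}$$

Indeed, the difference quotients at $x$ of the convex function $h-\frac\mu2\|\cdot-x\|^2$ are nondecreasing in $t$, and (1) compares their limit with their value at $t=1$.

**Standing assumption.** As in [3], each $f_i:\mathbb R^n\to\mathbb R$ is twice continuously differentiable and $\mu$-strongly convex. The starting point $x^0$ is any point at which $F$ is finite.

Consequently, each $F_i$ is $\mu$-strongly convex and bounded below, and $\mathcal L(x)$ is compact whenever $F(x)$ is finite.

## 3 Newton-type proximal gradient method for MCOPs

At an iterate $x^k$, the change in the $i$th objective is modelled by

$$q_i^k(d):=\langle\nabla f_i(x^k),d\rangle+\tfrac12\langle d,\nabla^2f_i(x^k)d\rangle+g_i(x^k+d)-g_i(x^k).$$

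These functions and their maximum $q^k:=\max_iq_i^k$ are lower semicontinuous, $\mu$-strongly convex and zero at $d=0$.

**Algorithm 1 (NPGMO [1]).** Choose $x^0$ and $\sigma,\gamma\in(0,1)$. For $k=0,1,\dots$:

1. Compute $d^k:=\arg\min q^k$ and $\theta^k:=q^k(d^k)$. If $d^k=0$, stop.
2. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ such that
$$F_i(x^k+td^k)-F_i(x^k)\le\sigma t\theta^k\quad\text{for all }i\in[m].\tag{2}$$
3. Set $x^{k+1}:=x^k+t_kd^k$.

A positive stopping tolerance would only truncate the sequence.

Apply (1) to $q^k$ at its minimizer $d^k$, with $v=-d^k$. The left side is nonnegative, so we recover the descent bound of [1]:

$$\theta^k\le-\frac\mu2\|d^k\|^2.\tag{3}$$

The error of each model is smooth, even if $g_i$ is not. Namely,

$$F_i(x^k+d)-F_i(x^k)=q_i^k(d)+r_i^k(d),\tag{4}$$

where $r_i^k(d)$ is $f_i(x^k+d)$ minus the second-order Taylor polynomial of $f_i$ at $x^k$. Thus

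$$r_i^k(0)=0,\qquad\nabla r_i^k(0)=0,\qquad\nabla^2r_i^k(d)=\nabla^2f_i(x^k+d)-\nabla^2f_i(x^k).$$

Define the nondecreasing function

$$\omega(s):=\max\{\|\nabla^2f_i(x+d)-\nabla^2f_i(x)\|:\ i\in[m],\ x\in\mathcal L(x^0),\ \|d\|\le s\}.$$

The Hessians are uniformly continuous on compact sets, so $\omega(s)\to0$ as $s\downarrow0$. For $x^k\in\mathcal L(x^0)$, integration along the segment $[0,d]$ gives

$$\|\nabla r_i^k(d)\|\le\omega(\|d\|)\|d\|,\qquad|r_i^k(d)|\le\tfrac12\omega(\|d\|)\|d\|^2.\tag{5}$$

**Lemma 3.1.** *Algorithm 1 is well defined, and every step satisfies $F(x^{k+1})\prec F(x^k)$. If it does not stop, then $t_k=1$ for all large $k$, and $d^k\to0$.*

*Proof.* Fix $\delta>0$ with $\omega(\delta)\le(1-\sigma)\mu$. Suppose that $x^k\in\mathcal L(x^0)$ and $d^k\ne0$. Let $t\in(0,1]$ satisfy $t\|d^k\|\le\delta$. Convexity gives $q_i^k(td^k)\le t\theta^k$, so by (4), (5), (3) and $t^2\le t$,

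$$F_i(x^k+td^k)-F_i(x^k)\le t\theta^k+(1-\sigma)\frac\mu2t^2\|d^k\|^2\le\sigma t\theta^k.$$

Hence every trial step of length at most $\delta$ is accepted, and $t_k$ exists. By (2), (3) and $t_k\le1$,

$$F_i(x^k)-F_i(x^{k+1})\ge\frac{\sigma\mu}2\|x^{k+1}-x^k\|^2>0.\tag{6}$$

By induction, all iterates lie in $\mathcal L(x^0)$.

If the sequence is infinite, then (6) gives $x^{k+1}-x^k\to0$, because $F_1$ is bounded below. But whenever $t_k<1$, the trial value $t_k/\gamma$ was rejected, so $\|x^{k+1}-x^k\|>\gamma\delta$. Therefore $t_k=1$ for all large $k$, and then $d^k=x^{k+1}-x^k\to0$. ∎

## 4 Convergence analysis of NPGMO

### 4.1 Strong convergence

All four theorems follow from the next proposition.

**Proposition 4.1.** *Let $y:=x^k+d^k$ and $\rho_k:=\max_i\|\nabla r_i^k(d^k)\|$. Then*

$$\max_{i\in[m]}F_i'(y;v)\ge-\rho_k\|v\|\quad\text{for all }v\in\mathbb R^n,\tag{7}$$

*and*

$$\|z-y\|\le\frac{2\rho_k}\mu\quad\text{for all }z\in\mathcal L(y).\tag{8}$$

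*Proof.* Since $q_i^k(d^k)\le\theta^k\le0$, the vector $F(y)$ is finite. Given $v$, some index $i$ satisfies $(q_i^k)'(d^k;v)\ge0$. Otherwise a small move from $d^k$ along $v$ would strictly decrease all $m$ models, and hence their maximum. For this index, (4) gives

$$F_i'(y;v)=(q_i^k)'(d^k;v)+\langle\nabla r_i^k(d^k),v\rangle\ge-\rho_k\|v\|,$$

which proves (7). If $z\in\mathcal L(y)$ and $v=z-y$, then (1) gives $F_i'(y;v)\le-\frac\mu2\|v\|^2$ for every $i$. Comparing this with (7) proves (8). ∎

**Theorem 4.1** ([3, Theorem 4.2]). *Algorithm 1 either stops at a Pareto solution or generates a sequence converging to a Pareto solution $x^*$. In the latter case, $F(x^*)\preceq F(x^k)$ for all $k$.*

*Proof.* If $d^k=0$, then $\rho_k=0$, and (8) gives $\mathcal L(x^k)=\{x^k\}$.

Suppose that the sequence is infinite. The nonempty compact sets $\mathcal L(x^k)$ are nested, so their intersection $S$ is nonempty. For every $z\in S$ and all large $k$, Lemma 3.1, (8) and (5) give

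$$\|x^{k+1}-z\|\le\frac2\mu\,\omega(\|d^k\|)\,\|d^k\|\longrightarrow0.\tag{9}$$

So the sequence converges to every point of $S$, and $S$ consists of a single point $x^*$. Since $\mathcal L(x^*)\subseteq S$, this point is a Pareto solution. ∎

### 4.2 Quadratic termination

**Theorem 4.2** ([3, Theorem 4.3]). *If every $f_i$ is quadratic, then Algorithm 1 stops at a Pareto solution after at most one step.*

*Proof.* By Theorem 4.1, we may assume $d^0\ne0$. All remainders vanish, so (4) gives $F_i(x^0+d^0)-F_i(x^0)\le\theta^0\le\sigma\theta^0$, and $t_0=1$. Since $\rho_0=0$, (8) gives $\mathcal L(x^1)=\{x^1\}$. Thus $x^1$ is a Pareto solution. No strict decrease is possible from it, so $d^1=0$ by Lemma 3.1. ∎

Taking $g_i=0$ gives the same property for NMO, which is [3, Corollary 4.1].

### 4.3 Local superlinear convergence

From now on, as in [3], the sequence is assumed to be infinite. Put

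$$e_k:=\|x^k-x^*\|,\qquad\tau_k:=\frac{\|x^{k+1}-x^k\|}{e_k}.$$

Here $e_k>0$, because $F(x^*)\preceq F(x^{k+1})\prec F(x^k)$.

**Theorem 4.3** ([3, Theorem 4.4]). *We have $e_{k+1}/e_k\to0$ and $\tau_k\to1$. In particular, for each $\epsilon\in(0,\mu)$ and all large $k$,*

$$e_{k+1}\le\sqrt{\frac{\epsilon(1+\tau_k^2)}\mu}\;e_k,\qquad\tau_k\in\left[\frac{\mu-\sqrt{2\mu\epsilon-\epsilon^2}}{\mu-\epsilon},\ \frac{\mu+\sqrt{2\mu\epsilon-\epsilon^2}}{\mu-\epsilon}\right].\tag{10}$$

*Proof.* By (9), $e_{k+1}=o(\|d^k\|)$. For large $k$ we have $x^{k+1}=x^k+d^k$, so $\big|e_k-\|d^k\|\big|\le e_{k+1}$. Hence $e_k/\|d^k\|\to1$, and both limits follow.

The first assertion in (10) holds as soon as $e_{k+1}/e_k\le\sqrt{\epsilon/\mu}$. The second holds for large $k$ because $\sqrt{2\mu\epsilon-\epsilon^2}>\epsilon$, which places $1$ in the interior of the interval. ∎

### 4.4 Quadratic convergence

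For the quadratic rate, we apply (7) to the next search direction.

**Theorem 4.4** (sharpening [3, Theorem 4.5]). *Suppose that every $\nabla^2f_i$ is Lipschitz continuous with constant $L_2>0$. Then*

$$\limsup_{k\to\infty}\frac{e_{k+1}}{e_k^2}\le\frac{L_2}{2\mu}.\tag{11}$$

*In particular, for each $\epsilon\in(0,\mu)$ and all large $k$, we have (10) and*

$$e_{k+1}\le\frac{(2\tau_k+1)L_2}{3\mu-\tau_kL_2e_k}\;e_k^2.\tag{12}$$

*Proof.* Let $k$ be large, so that $t_k=1$, and put $v=d^{k+1}$. Using (4), (1) and (3) at iteration $k+1$, we find for every $i$ that

$$F_i'(x^{k+1};v)=(q_i^{k+1})'(0;v)\le\theta^{k+1}-\frac\mu2\|v\|^2\le-\mu\|v\|^2.$$

Together with (7) and the bound $\|\nabla^2r_i^k(d)\|\le L_2\|d\|$, this yields

$$\mu\|d^{k+1}\|\le\rho_k\le\int_0^1L_2s\|d^k\|^2\,ds=\frac{L_2}2\|d^k\|^2.$$

Since $e_k/\|d^k\|\to1$, we obtain (11). The coefficient in (12) tends to $L_2/\mu$, which exceeds $L_2/(2\mu)$, so (12) holds for all large $k$. ∎

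The case $L_2=0$ is covered by Theorem 4.2.

**Remark 4.1.** The constant in (11) cannot be lowered. Take $m=n=1$, $g_1=0$ and $f_1(x)=\frac\mu2x^2+\frac{L_2}6|x|^3$, so that $f_1''(x)=\mu+L_2|x|$. If $x^k>0$, then

$$x^k+d^k=\frac{L_2(x^k)^2}{2(\mu+L_2x^k)}\in(0,x^k).$$

Starting from $x^0>0$, the iterates therefore stay positive and converge to $x^*=0$. The stepsize is eventually $1$, so $e_{k+1}/e_k^2\to L_2/(2\mu)$.

**Remark 4.2.** Theorem 4.5 of [3] is worded for all $\epsilon>0$, but its interval for $\tau_k$ requires $\epsilon<\mu$. The proofs there use $\epsilon\le(1-\sigma)\mu$, a range that we cover. The constant $L$ in that statement stands for $L_2$. The value $L_2/\mu$ displayed as a limit at the end of its proof should be read as an upper bound, which (11) improves.

## 5 Conclusions

The convergence theory of NPGMO under strong convexity follows from two facts: short trial steps are always accepted, and a unit step lands at a point that is Pareto critical up to the gradient of a Taylor remainder. Global convergence and the superlinear rate both come from the same estimate (9). The nonsmooth terms cancel in the model error, so the argument needs no minimax theorem, subdifferential calculus or continuity of the search direction, and it applies directly to extended-valued $g_i$.
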